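# A Van der Veen Type Estimate of the Semidefinite Programming Bound for the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

On symmetric circulant instances of the traveling salesman problem (TSP), the Held-Karp bound equals a greedy closed-form expression due to Van der Veen. We ask whether a greedy expression also describes the semidefinite programming (SDP) bound of [E. de Klerk, D.V. Pasechnik and R. Sotirov, *SIAM Journal on Optimization*, **19**(4):1559–1573, 2008]. Up to an absolute constant it does, on every metric instance, circulant or not. Run Kruskal's algorithm, and divide the length of each accepted edge by the size of the smaller of the two components that it joins. The SDP bound lies between the sum of these quotients and 411 times that sum. For metric circulant instances this estimates the linear programming bound of [E. de Klerk and C. Dobre, *Discrete Applied Mathematics*, **159**:1815–1826, 2011] by Van der Veen's formula with its greatest common divisors squared, divided by the number of cities. We also determine, within a constant factor on every metric instance, the stronger SDP bound that is obtained by fixing one city.

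**Keywords:** semidefinite programming, traveling salesman problem, minimum spanning tree, circulant matrices

**AMS classification:** 90C22, 90C27

## 1 Introduction

Let $D$ be a matrix of distances between $n$ cities. For $t\ge0$, link two cities if their distance is at most $t$, and let $\mathcal C_t$ be the set of connected components of the resulting graph. We call these components *clusters*. Let $t^*$ be the least $t$ for which there is only one cluster. Counting clusters gives a lower bound on the length of a tour:
$$\int_0^{t^*}|\mathcal C_t|\,dt=MST+t^*,\tag{1}$$
where $MST$ is the length of a minimum spanning tree.

For the symmetric circulant traveling salesman problem (SCTSP), (1) is the bound of Van der Veen [15]. De Klerk and Dobre [10] proved that it lies between the 1-tree bound and the Held-Karp bound [8]. Gutekunst and Williamson [6] then confirmed their conjecture that it equals the latter.

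The remaining bound in [10] is the semidefinite programming (SDP) bound of De Klerk, Pasechnik and Sotirov [11], which becomes a linear program (LP) for circulant $D$. No formula is given for it in [10], and in the experiments there it was often below the 1-tree bound. Gutekunst and Williamson [5] later showed that its integrality gap is at least $2n/\pi^2$ for even $n$, by using two equal groups of coincident cities. In [7] they used several equal groups to show that the stronger relaxation of De Klerk and Sotirov [12] also has an unbounded gap. These results concern special families of instances. To our knowledge, neither bound has been estimated within a constant factor on a general metric instance.

This suggests a question: does the SDP bound also count clusters, and if so, with which weights? We will see that it counts a cluster $C$ with weight about $1/|C|$. We therefore define the *harmonic tree bound*
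$$HT:=\int_0^{t^*}\sum_{C\in\mathcal C_t}\frac1{|C|}\,dt .\tag{2}$$
Our results are as follows.

1. One has $HT\le SDP$ for all nonnegative distances, and $SDP\le411\,HT$ for all metric distances (Theorem 8).

2. For metric SCTSP, the LP bound of [10] is therefore within a constant factor of a closed form that resembles Van der Veen's (Corollary 9).

3. The integrality gap of each individual metric instance is, within a constant factor, a weighted harmonic mean of the component sizes in Kruskal's algorithm (Corollary 10).

4. On metric instances the bound of [12] equals $2\mu+O(HT)$ and is at least $\max\{2\mu,HT\}$, where $\mu$ is the mean distance from the fixed city to the others (Theorem 12).

The SDP bound coincides with the bound of Zhao et al. [16] for the TSP written as a quadratic assignment problem [11, Theorem 3]. Thus items 1–3 describe that bound too.

The main difficulty is the upper estimate in item 1. The feasible solutions in [5, 7] depend on the symmetry between groups of equal size. We need one solution that is cheap at all distance scales simultaneously, for clusters of arbitrary sizes and shapes.

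### Outline

Section 2 states the bounds. In Section 3 we construct feasible solutions of the SDP from nested partitions of the cities. Section 4 evaluates (1) and (2) on examples, and Section 5 proves the comparison theorems. Section 6 lists what remains open.

### Notation and preliminaries

The set of cities is $V$, with $|V|=n\ge3$. The matrix $D$ is always symmetric and nonnegative, with zero diagonal. It is *metric* if it also satisfies the triangle inequality; distinct cities may be at distance zero. For a set $F$ of edges, $D(F)$ is its total length. We write $\operatorname{diam}(C):=\max_{p,q\in C}D_{pq}$.

The all-ones vector and matrix are $\mathbf 1$ and $J$. The indicator vector of $C\subseteq V$ is $\mathbf 1_C$, and $J_C:=\mathbf 1_C\mathbf 1_C^T$. The indicator function of $0\in\mathbb Z_n$ is $\delta$. For an even function $f$ on $\mathbb Z_n$, with scalar or matrix values, we use the transform and its inverse
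$$\hat f(i):=\sum_{k\in\mathbb Z_n}f(k)\cos\frac{2\pi ik}{n},\qquad f(k)=\frac1n\sum_{i\in\mathbb Z_n}\hat f(i)\cos\frac{2\pi ik}{n}.$$

## 2 Lower bounds for TSP

### 2.1 SDP bound (SDP)

Let $d:=\lfloor n/2\rfloor$. The relaxation of [11] minimizes $\frac12\operatorname{trace}(DX^{(1)})$ over symmetric nonnegative matrices $X^{(1)},\dots,X^{(d)}$ that satisfy
$$\sum_{k=1}^dX^{(k)}=J-I,\qquad I+\sum_{k=1}^d\cos\Big(\frac{2\pi ik}{n}\Big)X^{(k)}\succeq0\quad(i=1,\dots,d).$$
Put $Y_0:=I$ and $Y_k=Y_{-k}:=\frac12X^{(k)}$ for $1\le k<n/2$. If $n$ is even, put $Y_{n/2}:=X^{(n/2)}$. The problem becomes
$$SDP:=\min\ \operatorname{trace}(DY_1)$$
subject to
$$\begin{aligned}
&Y_k=Y_k^T=Y_{-k}\ge0&&(k\in\mathbb Z_n),\\
&Y_0=I,\qquad \textstyle\sum_kY_k=J,\\
&\hat Y(i)\succeq0&&(i\in\mathbb Z_n).
\end{aligned}\tag{3}$$
The following fact is known from [11].

**Lemma 1.** *Every feasible solution of (3) satisfies $Y_k\mathbf 1=\mathbf 1$ for all $k$.*

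*Proof.* We have $\sum_i\hat Y(i)=nI$ and $\hat Y(0)=J$, so $\sum_{i\ne0}\mathbf 1^T\hat Y(i)\mathbf 1=0$. By semidefiniteness, $\hat Y(i)\mathbf 1=0$ for $i\neq0$. Inversion gives $Y_k\mathbf 1=\frac1nJ\mathbf 1=\mathbf 1$. □

### 2.2 Van der Veen bound (VdV)

Let $D$ be circulant, and let $r_k$ be the length of the edges $\{p,p+k\}$, for $k=1,\dots,d$. Choose a permutation $\Phi$ with $r_{\Phi(1)}\le\dots\le r_{\Phi(d)}$. Put $g_0:=n$ and $g_i:=\gcd(g_{i-1},\Phi(i))$, and let $\ell$ be the first index with $g_\ell=1$.

The $i$ cheapest stripes form $g_i$ components, each with $n/g_i$ cities [2]. Hence $t^*=r_{\Phi(\ell)}$, and summation by parts turns (1) into
$$VdV=\sum_{i=1}^{\ell}(g_{i-1}-g_i)\,r_{\Phi(i)}+r_{\Phi(\ell)}.\tag{4}$$

### 2.3 Harmonic tree bound (HT)

In the circulant case the integrand of (2) takes the values $g_i^2/n$. The same summation then gives
$$HT=\frac1n\Big(\sum_{i=1}^{\ell}(g_{i-1}^2-g_i^2)\,r_{\Phi(i)}+r_{\Phi(\ell)}\Big).\tag{5}$$

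For general $D$, run Kruskal's algorithm with any rule for breaking ties, and let $T$ be the resulting tree. Suppose that the edge $e\in T$ joins components of sizes $m_e\le M_e$ at the moment when it is accepted. Define
$$W:=\sum_{e\in T}\frac{D_e}{m_e}.$$

**Lemma 2.** *One has*
$$HT=\frac{t^*}{n}+\sum_{e\in T}D_e\Big(\frac1{m_e}+\frac1{M_e}-\frac1{m_e+M_e}\Big),$$
*and therefore $W\le HT\le2W$.*

*Proof.* Accepting $e$ lowers the sum of the reciprocal component sizes by the expression in parentheses. The edges of $T$ longer than $t$ lead from the partition $\mathcal C_t$ to $\{V\}$, where that sum is $1/n$. Integrating over $[0,t^*]$ gives the formula.

The expression in parentheses lies between $1/m_e$ and $3/(2m_e)$. Moreover $t^*/n\le W/2$, since the longest edge $e$ of $T$ has length $t^*$ and $m_e\le n/2$. □

### 2.4 De Klerk-Sotirov bound (KS)

Let $n\ge4$, fix a city $o$, and put $N:=n-1$. The other cities are assigned to the positions $1,\dots,N$. Applying the relaxation of Povh and Rendl [14] to this assignment gives the bound of [12]; see also [7, §2.2]. Its variable is a symmetric matrix $Z$ indexed by the pairs $kp$, where $1\le k\le N$ and $p\in V\setminus\{o\}$:
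$$KS:=\min\ \sum_pD_{op}\,(Z_{1p,1p}+Z_{Np,Np})+\sum_{k=1}^{N-1}\sum_{p,q}D_{pq}Z_{kp,(k+1)q}$$
subject to
$$\begin{aligned}
&\textstyle\sum_pZ_{kp,kp}=1\ \ \forall k,\qquad \sum_kZ_{kp,kp}=1\ \ \forall p,\\
&Z_{kp,kq}=0\ \ (p\ne q),\qquad Z_{kp,lp}=0\ \ (k\ne l),\\
&\operatorname{trace}(JZ)=N^2,\qquad Z\ge0,\qquad Z\succeq0 .
\end{aligned}\tag{6}$$

## 3 Deriving feasible solutions of the SDP

Throughout this section, $s_j:=3^j$, and $L\ge1$ is the integer with $s_L\le n<s_{L+1}$.

**Definition 3.** *A hierarchy is a sequence $\mathcal P_0,\dots,\mathcal P_L$ of partitions of $V$ such that*

- *$\mathcal P_0$ consists of singletons and $\mathcal P_L=\{V\}$;*
- *$\mathcal P_j$ refines $\mathcal P_{j+1}$;*
- *every block $C\in\mathcal P_j$ satisfies $s_j\le|C|<s_{j+1}$.*

*The children of $C\in\mathcal P_{j+1}$ are the blocks of $\mathcal P_j$ contained in $C$. We write $\Delta_j:=\sum_{C\in\mathcal P_j}\operatorname{diam}(C)$.*

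We will associate an even function on $\mathbb Z_n$ with each block. For a solution of (3), think of a city chosen at random from the block: the function gives the probability of being in the block again $k$ steps later. For a tour, this probability falls by at least $1/|C|$ in the first step. The SDP admits smooth functions, for which it falls by only $O(1/|C|^2)$. The next lemma provides one such function for each scale.

**Lemma 4.** *There are even functions $\kappa_0=\delta,\kappa_1,\dots,\kappa_{L-1}$ on $\mathbb Z_n$ such that*

*(a) $\kappa_j(0)=1$ and $\sum_k\kappa_j(k)=s_j$;*

*(b) $0\le\kappa_0\le\kappa_1\le\dots\le\kappa_{L-1}\le1$ pointwise;*

*(c) $\hat\kappa_0/s_0\ge\hat\kappa_1/s_1\ge\dots\ge\hat\kappa_{L-1}/s_{L-1}\ge0$ pointwise;*

*(d) $1-\kappa_j(1)\le 27/(8s_j^2)$.*

*Proof.* Let $B$ be the centered cubic B-spline (see e.g. [1]), that is, the fourfold convolution of the indicator function of $[-\frac12,\frac12]$. It is even, nonincreasing on $[0,\infty)$, and zero for $|x|\ge2$. For $|x|\le1$ one has $B(x)=\frac23-x^2+\frac12|x|^3$. Its Fourier transform is $(\sin(\pi y)/\pi y)^4$.

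For $1\le j\le L-1$, put $w_j:=2\cdot3^{j-1}=\frac23s_j$ and
$$\kappa_j(k):=\tfrac32B(k/w_j)\qquad(-n/2<k\le n/2).$$
Since $2w_j\le4n/9$, this range contains the whole support of $B(\cdot/w_j)$.

Property (b) and the equality $\kappa_j(0)=1$ follow from the shape of $B$. For (d), note that $1-\kappa_j(1)\le3/(2w_j^2)=27/(8s_j^2)$ if $j\ge1$. The case $j=0$ is trivial.

For a positive integer $w$, Poisson summation gives
$$\sum_{k\in\mathbb Z}\frac{B(k/w)}{w}\cos(2\pi ky)=
\begin{cases}1,&y\in\mathbb Z,\\[1mm]
\Big(\dfrac{\sin\pi wy}{w}\Big)^4\displaystyle\sum_{m\in\mathbb Z}\frac1{\pi^4(y+m)^4},&y\notin\mathbb Z.\end{cases}$$
For $w=w_j$ and $y=i/n$, the left side is $\hat\kappa_j(i)/s_j$. The case $y=0$ completes (a).

The right side is nonnegative. It does not increase when $w$ is tripled, because $|\sin3x|\le3|\sin x|$. Finally, $\hat\kappa_1/s_1\le1=\hat\kappa_0/s_0$, since $\kappa_1/s_1$ is a probability distribution. This proves (c). □

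A block of size $a$ needs a function with sum exactly $a$, and $a$ need not be a power of 3. We obtain it by interpolating between $\kappa_j$ and the function of the parent block. Properties (b) and (c) survive this interpolation, and they will give nonnegativity and semidefiniteness respectively.

**Theorem 5.** *For every hierarchy,*
$$SDP\le\frac{729}{8}\sum_{j=1}^L\frac{\Delta_j}{s_j}.$$

*Proof.* Define functions $f_C$ on $\mathbb Z_n$ from the top down, starting with $f_V\equiv1$. If $C\in\mathcal P_{j+1}$ has size $c$ and its child $A$ has size $a$, put
$$f_A:=\frac{(c-a)\,\kappa_j+(a-s_j)\,f_C}{c-s_j}.\tag{7}$$
This is a convex combination, since $s_j\le a<c$. For a singleton $A$ it gives $f_A=\kappa_0=\delta$.

We claim that, for each $C\in\mathcal P_{j+1}$, the function $f_C$ is even and satisfies
$$f_C(0)=1,\qquad\sum_kf_C(k)=|C|,\qquad\kappa_j\le f_C\le1,\qquad\frac{\hat f_C}{|C|}\le\frac{\hat\kappa_j}{s_j}.\tag{8}$$
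For $C=V$ this follows from Lemma 4, because $\hat f_V/n=\delta$. Suppose that it holds for $C$, and let $A$ be a child of $C$. Note that
$$(c-a)s_j+(a-s_j)c=a(c-s_j).$$
Together with (7), this shows that $f_A$ has sum $a$ and that $\hat f_A\le a\,\hat\kappa_j/s_j$. By convexity, $f_A$ is even, $f_A(0)=1$ and $\kappa_j\le f_A\le1$. If $j\ge1$, Lemma 4(b) and (c) allow us to replace $j$ by $j-1$ in these inequalities. The claim follows by induction.

We now define the solution. Put $(Y_k)_{pp}:=\delta(k)$. For $p\ne q$, let $C\in\mathcal P_{j+1}$ be the smallest block that contains both cities, and put
$$(Y_k)_{pq}:=\frac{f_C(k)-\kappa_j(k)}{|C|-s_j}.\tag{9}$$
By (8) and Lemma 4(a), we have $Y_k=Y_k^T=Y_{-k}\ge0$, $Y_0=I$ and $\sum_kY_k=J$.

To verify the semidefinite constraints we use the Haar-type decomposition of $\mathbb R^V$ that belongs to the nested partitions (cf. [4]). For $C\in\mathcal P_{j+1}$ of size $c$, define
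$$\Pi_C:=\sum_{A\text{ child of }C}\frac{J_A}{|A|}-\frac{J_C}{c},\qquad h_C:=\frac{c\,\kappa_j-s_jf_C}{c-s_j}.$$
The matrix $\Pi_C$ is a difference of orthogonal projections onto nested subspaces, so $\Pi_C\succeq0$. The last inequality in (8) says that $\hat h_C\ge0$. Direct substitution, using (7), gives
$$\frac{f_A}{a}-\frac{f_C}{c}=\Big(\frac1a-\frac1c\Big)h_C,\qquad\frac{f_C-h_C}{c}=\frac{f_C-\kappa_j}{c-s_j}.\tag{10}$$
We show that
$$Y_k=\frac1nJ+\sum_Ch_C(k)\,\Pi_C,\tag{11}$$
where the sum runs over all blocks that are not singletons.

Fix $p$ and $q$, and let $C_0$ be the smallest block containing both. A block $C\supsetneq C_0$ contributes $(1/|A|-1/|C|)\,h_C(k)$ to the $(p,q)$ entry, where $A$ is the child of $C$ that contains $C_0$. By the first identity in (10), these contributions and the term $1/n=f_V(k)/n$ telescope to $f_{C_0}(k)/|C_0|$.

If $p=q$, this value is $\delta(k)$ and there are no other contributions. If $p\ne q$, the only other contribution is $-h_{C_0}(k)/|C_0|$, and the second identity in (10) yields (9). This proves (11). Consequently
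$$\hat Y(i)=\delta(i)J+\sum_C\hat h_C(i)\,\Pi_C\succeq0,$$
and $Y$ is feasible for (3).

It remains to estimate the objective. A block $C\in\mathcal P_{j+1}$ of size $c$ contains at most $c(c-s_j)$ ordered pairs of cities that lie in different children. For each such pair, $(Y_1)_{pq}\le(1-\kappa_j(1))/(c-s_j)$. Since $c<9s_j$, Lemma 4(d) gives
$$\operatorname{trace}(DY_1)\le\sum_{j=0}^{L-1}\frac{27}{8s_j^2}\cdot9s_j\,\Delta_{j+1}=\frac{729}{8}\sum_{j=1}^L\frac{\Delta_j}{s_j}.\qquad\square$$

The clusters themselves need not form a hierarchy, since their sizes may be very unequal. We will instead cut the blocks out of subforests of $T$. These subforests come from the greedy approach of Imielińska, Kalantari and Khachiyan [9] to finding a light forest whose components are all large.

**Lemma 6.** *If $D$ is metric, there is a hierarchy with $\sum_{j=1}^L\Delta_j/s_j\le\frac92W$.*

*Proof.* Let $F_j:=\{e\in T:m_e<s_j\}$ for $0\le j<L$, and let $F_L:=T$. Then $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_L$.

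Every component $K$ of $(V,F_j)$ has at least $s_j$ cities. This is clear for $j=L$. For $j<L$, suppose that $|K|<s_j$, and let $e$ be the first edge accepted by Kruskal's algorithm that has exactly one end in $K$. One of the two components joined by $e$ is then contained in $K$. Thus $m_e<s_j$ and $e\in F_j$, a contradiction.

We construct the partitions from the bottom up, so that each block of $\mathcal P_j$ lies in a component of $F_j$. Let $\mathcal P_{j-1}$ be given, and choose a representative city in each of its blocks. Each component $K$ of $F_j$ is a union of such blocks. Take a closed walk that traverses every edge of the tree $K$ twice, and list the blocks in the order in which their representatives are first visited. By the triangle inequality, the distances between consecutive representatives add up to at most twice the length of $K$.

If $j=L$, merge the whole list into the block $V$. If $j<L$, scan the list and close a group as soon as it contains at least $s_j$ cities. At least one group is closed, since $|K|\ge s_j$. Each closed group has fewer than $2s_j$ cities, since each listed block has fewer than $s_j$. Fewer than $s_j$ cities are left at the end, and we add them to the last closed group. The groups now have sizes in $[s_j,3s_j)$, and we take them as the blocks of $\mathcal P_j$.

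The diameter of a group is at most the sum of the diameters of its children plus the distances between their consecutive representatives. Therefore $\Delta_j\le\Delta_{j-1}+2D(F_j)$. Since $\Delta_0=0$,
$$\sum_{j=1}^L\frac{\Delta_j}{s_j}\le2\sum_{i=1}^LD(F_i)\sum_{j\ge i}3^{-j}=3\sum_{e\in T}D_e\sum_{i:\,e\in F_i}3^{-i}.$$
If $m_e<s_L$, the last sum only involves indices with $3^i>m_e$, so it is at most $3/(2m_e)$. Otherwise it equals $1/s_L$. This is again at most $3/(2m_e)$, because $m_e\le n/2<\frac32s_L$. □

## 4 Comparison between bounds on examples

Table 1 lists the values of (1) and (2) for four families of metric instances. In the last two rows $V=\mathbb Z_n$ with $n=2^\ell$, and $\operatorname{ord}$ denotes the order of a group element. The last three families are circulant, so their entries follow from (4) and (5).

| distances for $p\neq q$ | $MST+t^*$ | $HT$ | order of the ratio |
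|---|---|---|---|
| shortest paths in a connected unweighted graph | $n$ | $n$ | $1$ |
| $0$ if $p\equiv q \pmod g$, else $1$ (with $n=gh$, $g\ge2$) | $g$ | $g/h$ | $h$ |
| $\operatorname{ord}(p-q)$ | $(\ell+1)n$ | $3n-2$ | $\log n$ |
| $\operatorname{ord}(p-q)^2$ | $3n^2-2n$ | $(3\ell+1)n$ | $n/\log n$ |

Table 1: The bounds (1) and (2) on some metric instances.

We make three observations.

- By the results of the next section, the last column is also the order of the integrality gap of (3) on these instances.
- The second row contains the instances of [5, 7]. For $g=2$ it gives $HT=4/n$, while [5] shows that $SDP\le\pi^2/n$.
- For general $D$, an upper estimate in terms of $HT$ needs the triangle inequality. Put one city at distance 0 from all others, and let the remaining distances be 1. Then $HT=0$, but $SDP=n-2$ by Lemma 1.

## 5 A theoretical comparison between bounds

We first show that (3) implies a discounted form of the subtour elimination inequalities. The algebraic connectivity constraint of Cvetković et al. [3], which is implied by (3) (see [11]), gives the cut of a set $S$ with $|S|\le n/2$ a weight of order at least $|S|/n^2$. The next lemma improves this to $1/|S|$.

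**Lemma 7.** *If $Y$ is feasible for (3), then $X:=2Y_1$ satisfies*
$$\sum_{p\in S,\,q\notin S}X_{pq}\ge\frac2{|S|}\qquad\forall\ \emptyset\ne S\subsetneq V.\tag{12}$$

*Proof.* The left side is the same for $S$ and for its complement, so we may assume that $s:=|S|\le n/2$. Put $\varphi(k):=\mathbf 1_S^TY_k\mathbf 1_S$. Then
$$\varphi\ge0,\qquad\hat\varphi\ge0,\qquad\varphi(0)=s,\qquad\sum_k\varphi(k)=s^2.$$
By Lemma 1, the left side of (12) equals $2\eta$, where $\eta:=\varphi(0)-\varphi(1)$. If $s=1$, then $\varphi=\delta$ and $\eta=1$.

Let $s\ge2$. Since $\hat\varphi\ge0$ and $1-\cos kx\le k^2(1-\cos x)$, the inversion formula gives $\varphi(k)\ge s-k^2\eta$. Sum this over the $2s-1$ distinct residues with $|k|\le s-1$, and use $\varphi\geq0$ for the other residues:
$$s^2\ge(2s-1)s-\eta\,\frac{(s-1)s(2s-1)}3 .$$
Hence $\eta\ge3/(2s-1)\ge1/s$. □

Let $LP$ denote the minimum of $\frac12\operatorname{trace}(DX)$ over all symmetric nonnegative $X$ that satisfy (12). We can now prove the main result. Its first inequality adapts the dual solution that is used in [10] to compare the Van der Veen and Held-Karp bounds.

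**Theorem 8.** *For every $D$ one has*
$$W\le HT\le LP\le SDP.$$
*If $D$ is metric, then also*
$$SDP\le411\,W\le411\,HT.$$

*Proof.* Lemma 2 gives $W\le HT$, and Lemma 7 gives $LP\le SDP$. Let $X$ be symmetric and nonnegative, and suppose that it satisfies (12). For $t<t^*$ every cluster in $\mathcal C_t$ is a proper subset of $V$, and cities in different clusters are at distance greater than $t$. Therefore
$$\frac12\operatorname{trace}(DX)=\frac12\int_0^\infty\sum_{p,q:\,D_{pq}>t}X_{pq}\,dt\ge\frac12\int_0^{t^*}\sum_{C\in\mathcal C_t}\ \sum_{p\in C,\,q\notin C}X_{pq}\,dt\ge HT.$$
For metric $D$, Theorem 5 and Lemma 6 give $SDP\le\frac{729}8\cdot\frac92\,W\le411\,W$. □

Thus, on metric instances, the constraints of (3) are worth no more than the linear inequalities (12), up to a constant factor.

For circulant $D$, the LP bound of [10] has the same value as (3). Formula (5) therefore gives the following counterpart of (4).

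**Corollary 9.** *For SCTSP, the LP bound of De Klerk and Dobre is at least*
$$\frac1n\Big(\sum_{i=1}^{\ell}(g_{i-1}^2-g_i^2)\,r_{\Phi(i)}+r_{\Phi(\ell)}\Big).$$
*If the instance is metric, the bound is at most 411 times this value.*

The next corollary describes how far the SDP bound can fall below the 1-tree bound, as was observed numerically in [10].

**Corollary 10.** *Let $D$ be metric with $MST>0$. Let $H:=MST/W$ be the harmonic mean of the numbers $m_e$, $e\in T$, with weights $D_e$. If $\beta$ is the 1-tree bound, the Held-Karp bound, or the length of an optimal tour, then*
$$\frac{H}{411}\le\frac{\beta}{SDP}\le2H.$$

*Proof.* In each case $MST\le\beta\le2\,MST$, where the upper inequality follows by doubling the tree. Combine this with $W\le SDP\le411\,W$. □

It was shown in [5] that adding cities can lower the SDP bound. In fact, replicating the cities lowers it at the same rate for every metric, although the optimal tour length does not change.

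**Corollary 11.** *Let $D$ be metric, and let $D^{(h)}$ be obtained by replacing each city by $h$ coincident copies. Then*
$$\frac{SDP(D)}{411\,h}\le SDP(D^{(h)})\le\frac{411\,SDP(D)}{h}.$$

*Proof.* Each cluster becomes $h$ times larger and $t^*$ is unchanged. Hence $HT(D^{(h)})=HT(D)/h$, and Theorem 8 applies to both instances. □

Finally we consider the effect of fixing a city.

**Theorem 12.** *Let $D$ be metric, let $n\ge4$, and put $\mu:=\frac1{n-1}\sum_pD_{op}$. Then*
$$\max\{2\mu,\,HT\}\le KS\le2\mu+1644\,HT.$$

*Proof.* Write a feasible $Z$ of (6) as the Gram matrix of vectors $v_{kp}$. The $N$ vectors $\sum_pv_{kp}$ have norm 1, and their sum has norm $N$. Hence they all equal one unit vector $u$. In the same way, $\sum_kv_{kp}=u$ for each $p$.

Extend the family to $k\in\mathbb Z_n$ and $p\in V$ by putting $v_{0o}:=u$ and letting the other new vectors be zero. All inner products are still nonnegative. Distinct vectors with a common index are still orthogonal, and $\sum_pv_{kp}=\sum_kv_{kp}=u$. The objective value is $\sum_{k\in\mathbb Z_n}\gamma_k$, where
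$$\gamma_k:=\sum_{p,q}D_{pq}\langle v_{kp},v_{k+1,q}\rangle .$$

The inequality $KS\ge SDP$ is due to [12], and may be seen as follows. Put
$$(Y_k)_{pq}:=\frac12\sum_l\langle v_{lp},\,v_{l+k,q}+v_{l-k,q}\rangle.$$
These matrices satisfy the linear constraints of (3), and $\operatorname{trace}(DY_1)=\sum_k\gamma_k$. Moreover, $\hat Y(i)$ is the sum of the Gram matrices of the two families
$$\Big(\sum_l\cos\tfrac{2\pi il}n\,v_{lp}\Big)_{p\in V}\qquad\text{and}\qquad\Big(\sum_l\sin\tfrac{2\pi il}n\,v_{lp}\Big)_{p\in V}.$$
Thus $KS\ge SDP\ge HT$.

Next put $\lambda_k:=\sum_pD_{op}\langle v_{kp},u\rangle$. By the triangle inequality,
$$|\lambda_{k+1}-\lambda_k|=\Big|\sum_{p,q}(D_{oq}-D_{op})\langle v_{kp},v_{k+1,q}\rangle\Big|\le\gamma_k.$$
Since $\lambda_0=0$ and $\lambda_1+\dots+\lambda_N=N\mu$, some $\lambda_k$ is at least $\mu$. Going once around $\mathbb Z_n$ gives $\sum_k\gamma_k\ge2\mu$.

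For the upper estimate we reuse a solution on $n-1$ cities, as is done in [7]. Let $D'$ be the restriction of $D$ to $V\setminus\{o\}$, and let $(Y_k)_{k\in\mathbb Z_N}$ be optimal in (3) for $D'$. Put
$$Z_{kp,lq}:=\frac1N(Y_{l-k})_{pq}=\frac1{N^2}\sum_{i\in\mathbb Z_N}\cos\frac{2\pi i(l-k)}{N}\,\hat Y(i)_{pq}.$$
The first expression shows that $Z$ satisfies the linear constraints of (6). The second writes $Z$ as a sum of Kronecker products of positive semidefinite matrices. The objective value is $2\mu+\frac{N-1}N\,SDP(D')$. By Theorem 8, it now suffices to show that $HT(D')\le4\,HT(D)$.

Let $\mathcal C'_t$ denote the clusters of $D'$. A path through $o$ may be shortcut, so for each $C\in\mathcal C_t$ the set $C\setminus\{o\}$ lies in a single cluster of $\mathcal C'_{2t}$. In particular, $\mathcal C'_{2t^*}$ has only one cluster. For each $C'\in\mathcal C'_{2t}$, choose some $C\in\mathcal C_t$ that meets it. These choices are distinct, and $|C'|\ge|C\setminus\{o\}|\ge|C|/2$. Hence
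$$HT(D')\le2\int_0^{t^*}\sum_{C'\in\mathcal C'_{2t}}\frac1{|C'|}\,dt\le4\,HT(D).\qquad\square$$

For the two-group instance in [7, §3] one has $2\mu=1$ and $HT=O(1/n)$, so that $1\le KS\le1+O(1/n)$. This rules out the values below 1 that were suggested by the numerical experiments mentioned there.

## 6 Summary and concluding remarks

The Van der Veen bound counts every cluster once. We have shown that, on metric instances and up to an absolute constant, the SDP bound counts a cluster $C$ with weight $1/|C|$. One run of Kruskal's algorithm therefore predicts the order of magnitude of the SDP bound and of its integrality gap on a given metric instance. Fixing a city adds a term of the order of the mean distance from that city.

We have not optimized the constant 411, and its best possible value is open.

For circulant instances that violate the triangle inequality, we have proved only the lower estimate in Corollary 9. The solution (9) places weight on stripes that may then be arbitrarily expensive. We do not know whether (5) is still correct up to a constant factor for those instances.

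## References

[1] C. de Boor. *A Practical Guide to Splines*. Springer, New York, 1978.

[2] R.E. Burkard and W. Sandholzer. Efficiently solvable special cases of bottleneck travelling salesman problems. *Discrete Applied Mathematics*, **32**:61–76, 1991.

[3] D. Cvetković, M. Čangalović and V. Kovačević-Vujčić. Semidefinite programming methods for the symmetric traveling salesman problem. In *Proceedings of the 7th IPCO Conference*, 126–136, Springer, 1999.

[4] M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *Journal of Fourier Analysis and Applications*, **3**:457–474, 1997.

[5] S.C. Gutekunst and D.P. Williamson. The unbounded integrality gap of a semidefinite relaxation of the traveling salesman problem. *SIAM Journal on Optimization*, **28**(3), 2018. arXiv:1710.08455.

[6] S.C. Gutekunst and D.P. Williamson. Characterizing the integrality gap of the subtour LP for the circulant traveling salesman problem. *SIAM Journal on Discrete Mathematics*, **33**(4), 2019. arXiv:1902.06808.

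[7] S.C. Gutekunst and D.P. Williamson. Semidefinite programming relaxations of the traveling salesman problem and their integrality gaps. *Mathematics of Operations Research*, **47**(1), 2022. Section numbers refer to arXiv:1907.09054.

[8] M. Held and R.M. Karp. The traveling-salesman problem and minimum spanning trees. *Operations Research*, **18**:1138–1162, 1970.

[9] C. Imielińska, B. Kalantari and L. Khachiyan. A greedy heuristic for a minimum-weight forest problem. *Operations Research Letters*, **14**:65–71, 1993.

[10] E. de Klerk and C. Dobre. A comparison of lower bounds for the symmetric circulant traveling salesman problem. *Discrete Applied Mathematics*, **159**:1815–1826, 2011.

[11] E. de Klerk, D.V. Pasechnik and R. Sotirov. On semidefinite programming relaxations of the traveling salesman problem. *SIAM Journal on Optimization*, **19**(4):1559–1573, 2008. Theorem numbers refer to arXiv:0902.1843.

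[12] E. de Klerk and R. Sotirov. Improved semidefinite programming bounds for quadratic assignment problems with suitable symmetry. *Mathematical Programming*, **133**:75–91, 2012.

[13] J.B. Kruskal. On the shortest spanning subtree of a graph and the traveling salesman problem. *Proceedings of the American Mathematical Society*, **7**:48–50, 1956.

[14] J. Povh and F. Rendl. Copositive and semidefinite relaxations of the quadratic assignment problem. *Discrete Optimization*, **6**:231–241, 2009.

[15] J.A.A. van der Veen. *Solvable cases of the traveling salesman problem with various objective functions*. PhD thesis, University of Groningen, 1992.

[16] Q. Zhao, S.E. Karisch, F. Rendl and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *Journal of Combinatorial Optimization*, **2**:71–109, 1998.
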